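# Variational Inequalities with Strong Nested Monotony: Sharp Steplengths and Optimal Complexity for N Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Chaplais proved that a parallel decomposition algorithm converges for Lipschitz variational inequalities over a product of two spaces under strong nested monotony. We consider $N$ spaces, with Lipschitz constant $L$ and nested moduli $r_1,\dots,r_N$, and show that the difficulty of the problem is governed by
$$Q=\prod_{i=1}^N (L/r_i)^{2^{i-1}}.$$
For fixed $N$ and fixed auxiliary functions, their algorithm converges linearly in reflexive Banach spaces, with a rate exponent of order $Q^{-2}$. For Euclidean auxiliary functions and $r_i\le L/2$, this order and our steplength conditions are best possible up to factors depending on $N$. In Hilbert spaces, we give a randomized algorithm that reaches relative accuracy $\zeta\le 1/Q$ with $O_N(Q\log(1/\zeta))$ operator evaluations. If $N\ge2$, $r_i\le L/12$, and the dimension is unrestricted, no deterministic or randomized method does better in order. With equal moduli and $\kappa=L/r_i$, the optimal complexity is thus of order $\kappa^{2^N-1}\log(1/\zeta)$.

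**Key Words.** Nested monotony, variational inequalities, auxiliary problem principle, multiple time scales, oracle complexity.

## 1. Introduction

A variational inequality over a product of $N$ spaces is strongly nested monotone if its unknowns can be eliminated one after another, each elimination being a strongly monotone problem. The operator itself need not be monotone. Cohen and Chaplais (Ref. 1) introduced this notion. Their Theorem 5.1 shows that, for $N=2$, it ensures the convergence of the parallel algorithm derived from the auxiliary problem principle (Ref. 2). That theorem gives no rate, and its bound on the slow steplength vanishes quadratically with the fast one.

Similar hypotheses have since become common in stochastic approximation. Shen and Chen (Ref. 3) and Huang, Wu, Ma, and Ling (Ref. 4) treat several coupled equations whose lower levels form a triangular system. Zeng and Doan (Ref. 5) treat $N$ equations under the nested hypothesis itself, taking the Lipschitz constants of the partial solutions as data. These works are Euclidean and unconstrained, and their main concern is the dependence on the accuracy in the presence of noise. For two levels and inner-product norms, Carnevale and associates (Ref. 6) prove linear convergence under an explicit condition on the time scales. Convergence for sufficiently separated steplengths is therefore well understood in the Euclidean case.

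We ask how far the time scales must be separated, and how much work the problem requires. Lower bounds are available for some related two-level problems. Li, Farnia, Das, and Jadbabaie (Ref. 7) determine the steplength ratio needed for local convergence of gradient descent-ascent, and Refs. 8 and 9 bound the complexity of bilevel optimization from below. To our knowledge, neither question has been settled for strongly nested monotone problems, even for $N=2$.

This paper answers both, up to factors depending on $N$ and under the restrictions stated in the abstract. Section 3 extends the theorem of Ref. 1 to every $N$, with a linear rate, while retaining constraints, nonsmooth terms, and nonquadratic auxiliary functions. It also shows that the resulting steplength ratios are necessary. Section 4 gives a randomized algorithm which replaces $Q^2$ by $Q$, with no logarithmic loss at the successive levels. Section 5 proves the matching lower bound. In particular, the worst-case cost is doubly exponential in $N$, already for linear equations with $L/r_i=12$.

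## 2. Basic Results on Nested Variational Inequalities

**2.1. Notations and Assumptions.** Let $U_1,\dots,U_N$ be reflexive Banach spaces. Their product $U$, and all partial products, carry the norm $\|u\|=\sum_i\|u_i\|$. We write $u_{<i}=(u_1,\dots,u_{i-1})$, and similarly $u_{\le i}$. Given $U^f=\prod_iU_i^f$ and operators $\Psi_i:U^f\to U_i^*$, we seek $u^*\in U^f$ such that, for $i=1,\dots,N$,
$$\langle\Psi_i(u^*),y-u_i^*\rangle+\varphi_i(y)-\varphi_i(u_i^*)\ge0,\qquad\forall y\in U_i^f.\tag{1}$$

The elimination is defined backward, starting from $P_N(u)=u$. Given $P_i$, put
$$\Omega_i(u_{\le i})=\Psi_i(P_i(u_{\le i})).$$
Let $w_i(u_{<i})$ be the solution $w\in U_i^f$ of
$$\langle\Omega_i(u_{<i},w),y-w\rangle+\varphi_i(y)-\varphi_i(w)\ge0,\qquad\forall y\in U_i^f,\tag{2}$$
and put $P_{i-1}(u_{<i})=P_i(u_{<i},w_i(u_{<i}))$. We assume the following throughout:

(A1) $U_i^f$ is closed and convex, and $\varphi_i$ is a proper convex l.s.c. function whose domain meets $U_i^f$;

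(A2) $\|\Psi_i(u)-\Psi_i(v)\|\le L\|u-v\|$ for all $i$ and all $u,v\in U^f$;

(A3) for all $i$ and all feasible $u_{<i}$, the operator $\Omega_i(u_{<i},\cdot)$ is strongly monotone on $U_i^f$ with modulus $r_i\in(0,L]$.

Assumption (A3) is the strong nested monotony of Ref. 1. For $N=2$, conditions (17)–(20) of that paper give (A2), with $L$ the largest of their four constants. As in Ref. 1, we use the classical fact that, under (A1), an inequality such as (2) with a Lipschitz and strongly monotone operator has exactly one solution (Ref. 10).

**2.2. Condition Numbers and Error Bounds.** For $i=N,\dots,1$, define
$$R_N=L,\qquad\kappa_i=R_i/r_i,\qquad R_{i-1}=R_i(1+\kappa_i),\tag{3}$$
$$Q_{N+1}=1,\qquad Q_i=(L/r_i)Q_{i+1}^2,\qquad\bar\kappa_i=Q_i/Q_{i+1}.$$
Then $\kappa_i\ge1$ and $Q=Q_1=\prod_i\bar\kappa_i$. The ratios $\rho_i=R_i/(LQ_{i+1})$ satisfy $\rho_N=1$ and $\rho_i^2\le\rho_{i-1}\le2\rho_i^2$. Since $\kappa_i=\rho_i\bar\kappa_i$, it follows that
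$$\bar\kappa_i\le\kappa_i\le2^{2^{N-i}-1}\bar\kappa_i,\qquad Q\le\prod_i\kappa_i\le R_0/L\le2^{2^N-1}Q.\tag{4}$$

**Lemma 2.1.** The elimination is well defined. The mappings $P_i$, $\Omega_i$, $w_i$ are Lipschitz with constants $R_i/L$, $R_i$, $\kappa_i$, respectively. The point $u^*=P_0$ is the unique solution of (1).

**Proof.** We iterate the argument of Ref. 1, Lemma 5.1. Suppose that $P_i$ has the stated constant, as is true for $i=N$. Then $\Omega_i$ is $R_i$-Lipschitz, so (2) has a unique solution. Let $w,w'$ correspond to the parameters $p,p'$. Adding their inequalities (2) and using (A3), we obtain
$$r_i\|w-w'\|^2\le\langle\Omega_i(p',w')-\Omega_i(p,w'),w-w'\rangle\le R_i\|p-p'\|\,\|w-w'\|.$$
Thus $w_i$ is $\kappa_i$-Lipschitz, and $P_{i-1}$ has the constant $(R_i/L)(1+\kappa_i)=R_{i-1}/L$. The same induction shows that $u$ satisfies the inequalities (1) of index greater than $i$ if and only if $u=P_i(u_{\le i})$. The case $i=0$ is the last assertion. □

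For $u\in U^f$, we measure errors by
$$d_i(u)=\|u_i-w_i(u_{<i})\|,\qquad\Delta_i(u)=\max_{j\ge i}d_j(u)/\kappa_j,\qquad\Delta_{N+1}=0.$$

**Lemma 2.2.** For $u\in U^f$ and $1\le i\le N$,
$$\|\Psi_i(u)-\Omega_i(u_{\le i})\|\le\sum_{j>i}R_jd_j(u)\le R_i\Delta_{i+1}(u),\tag{5}$$
$$\Delta_1(u)\le\|u-u^*\|\le(R_0/L)\Delta_1(u).\tag{6}$$
If $v\in U^f$ differs from $u$ only in its $i$th component, then
$$\Delta_{i+1}(v)\le\Delta_{i+1}(u)+\|v_i-u_i\|.\tag{7}$$

**Proof.** Lemma 2.1 gives $L\|P_j(u_{\le j})-P_{j-1}(u_{<j})\|\le R_jd_j(u)$. Since $R_j\kappa_j=R_{j-1}-R_j$, summation yields
$$L\|u-P_i(u_{\le i})\|\le\sum_{j>i}R_jd_j(u)\le R_i\Delta_{i+1}(u),\qquad0\le i\le N.$$
This proves (5) and the right half of (6). The remaining inequalities hold because $w_j$ is $\kappa_j$-Lipschitz, $\kappa_j\ge1$, and $w_j(u^*_{<j})=u_j^*$. □

## 3. Convergence Theorem for N Subspaces

**3.1. Algorithm.** We take auxiliary functions $K_i:U_i\to\mathbf R$ such that:

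(A4) $K_i$ is convex and differentiable, and on $U_i^f$ its derivative is strongly monotone with modulus $1$ and Lipschitz with constant $\chi\ge1$.

The modulus $1$ is only a normalization, since $K_i$ and the corresponding steplength can be rescaled together.

**Algorithm 3.1** (Ref. 1). Start from $u^0\in U^f$. At stage $k$, for all $i$ in parallel, let $u_i^{k+1}$ be the solution of
$$\min_{y\in U_i^f}\ K_i(y)+\langle\epsilon_i\Psi_i(u^k)-K_i'(u_i^k),y\rangle+\epsilon_i\varphi_i(y).\tag{8}$$

Each problem (8) is strongly convex and has a unique solution.

**3.2. Steplengths and Convergence Theorem.** Let $T\in[r_N,L]$ be a Lipschitz constant of $\Psi_N$ with respect to $u_N$ alone. Put
$$\theta_N=\epsilon_Nr_N-\epsilon_N^2T^2/2,\qquad\theta_i=\epsilon_ir_i\quad(i<N).$$

**Theorem 3.1.** Assume (A1)–(A4), and let
$$0<\epsilon_N<2r_N/T^2,\qquad0<\theta_i\le\frac{\theta_{i+1}}{128\chi\kappa_i^2}\quad(i<N).\tag{9}$$
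Then, for every $u^0\in U^f$,
$$\|u^k-u^*\|\le C\,(1-\theta_1/(2\chi))^{k/2}\,\|u^0-u^*\|,$$
where $C$ depends only on $N,L,T,\chi$, the moduli, and the steplengths. In particular, with $T=L$, $\epsilon_N=r_N/L^2$, and equality in the conditions on $\theta_i$,
$$\theta_1=\tfrac12(128\chi)^{1-N}\prod_i\kappa_i^{-2},$$
which is of order $Q^{-2}$ for fixed $N$ and $\chi$.

**Remark 3.1.** For $N=2$, the range of $\epsilon_2$ is that of Ref. 1, while the bound on $\epsilon_1$ now vanishes only linearly with $\epsilon_2$. Suppose that the four Lipschitz constants of Ref. 1 equal $L$, that $\chi=1$, and that $r_1=r_2=L/\kappa$. Conditions (39)–(40) of that paper then force $\epsilon_1r_1<8\kappa^{-8}$, whereas (9) allows the order $\kappa^{-6}$.

The gain comes from a gap term which we add to the Lyapunov function of Ref. 1. With constraints or nonsmooth terms, the displacement of a component need not be of the order of its steplength times its error. The gap term provides the missing control.

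**Proof.** *Step 1: One component, with its target frozen.* Fix $i$ and $k\ge1$, and drop the index $i$. Write
$$x=u_i^k,\quad x^+=u_i^{k+1},\quad w=w_i(u^k_{<i}),\quad g=\Omega_i(u^k_{<i},w),$$
$$d=\|x-w\|,\qquad s=\|x^+-x\|,\qquad e=\sum_{j>i}R_jd_j(u^k).$$
Introduce
$$D(y,x)=K(y)-K(x)-\langle K'(x),y-x\rangle,\qquad G(y)=\varphi(y)-\varphi(w)+\langle g,y-w\rangle.$$
On $U_i^f$, we have $G\ge0$ by (2), and $\|y-x\|^2/2\le D(y,x)\le\chi\|y-x\|^2/2$. With $p=\Psi_i(u^k)-g$, the optimality condition of (8) reads
$$\langle K'(x^+)-K'(x)+\epsilon p,\,y-x^+\rangle+\epsilon\,(G(y)-G(x^+))\ge0,\qquad\forall y\in U_i^f.$$
By (5) and (A3), $\|p\|\le Rd+e$ and $\langle p,x-w\rangle\ge rd^2-ed$. Also,
$$\langle K'(x^+)-K'(x),w-x^+\rangle=D(w,x)-D(w,x^+)-D(x^+,x).$$
The choices $y=w$ and $y=x$ therefore give
$$D(w,x^+)+\epsilon G(x^+)\le D(w,x)-s^2/2-\epsilon rd^2+\epsilon ed+\epsilon(Rd+e)s,\tag{10}$$
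$$G(x^+)\le G(x)-s^2/\epsilon+(Rd+e)s.\tag{11}$$
Here $G(x)$ is finite because $k\ge1$.

For $i<N$, put $\gamma=r/(8R^2)$. Since $\theta_1\le\dots\le\theta_N\le1/2$, condition (9) implies $\epsilon\le\gamma$. Add $(\gamma-\epsilon)$ times (11) to (10), and use
$$\gamma/\epsilon-1/2\ge\gamma/(2\epsilon),\qquad\epsilon ed\le\theta d^2/4+\theta e^2/r^2,$$
$$\gamma(Rd+e)s\le\frac{\gamma s^2}{4\epsilon}+\gamma\epsilon(Rd+e)^2\le\frac{\gamma s^2}{4\epsilon}+\frac{\theta d^2}4+\frac{\theta e^2}{4r^2}.$$
The result is
$$D(w,x^+)+\gamma G(x^+)\le D(w,x)+(\gamma-\epsilon)G(x)-\frac{\theta d^2}2-\frac{s^2}{32\kappa^2\theta}+\frac{5\theta e^2}{4r^2}.\tag{12}$$

For $i=N$, put $\gamma=0$. Now $e=0$, and $T$ may replace $R$ in (10). Maximizing over $s$ gives
$$D(w,x^+)\le D(w,x)-\theta d^2.\tag{13}$$

*Step 2: Motion of the target.* Let $w^+,g^+,G^+,d^+$ be the corresponding objects at stage $k+1$, and put $\delta=\sum_{j<i}s_j$. Lemma 2.1 gives $\|w^+-w\|\le\kappa\delta$ and
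$$\gamma\|g^+-g\|\le\gamma R(1+\kappa)\delta\le\delta/4.$$
By the convexity of $K$ and the definition of $G$,
$$D(w^+,x^+)-D(w,x^+)\le\langle K'(w^+)-K'(x^+),w^+-w\rangle\le\chi\kappa\delta d^+,$$
$$G^+(x^+)-G(x^+)=-G(w^+)+\langle g^+-g,x^+-w^+\rangle\le\|g^+-g\|\,d^+.$$
Hence the change of target increases $D+\gamma G$ by at most
$$2\chi\kappa\delta d^+\le\theta(d^+)^2/8+8\chi^2\kappa^2\delta^2/\theta.$$
Define $V_i^k=D(w,x)+\gamma G(x)-\theta d^2/8$. Then $V_i^k\ge d^2/4$, and
$$V_i^{k+1}\le D(w,x^+)+\gamma G(x^+)+8\chi^2\kappa^2\delta^2/\theta.\tag{14}$$
Moreover, $\theta V_i^k/(2\chi)\le\theta d^2/4+\epsilon G(x)$, and the last term can be omitted when $i=N$. Combining this with (12)–(14), we get
$$V_i^{k+1}\le\Big(1-\frac{\theta_i}{2\chi}\Big)V_i^k-\frac{\theta_id_i^2}8-\frac{\mathbf 1_{i<N}\,s_i^2}{32\kappa_i^2\theta_i}+\frac{5\theta_ie_i^2}{4r_i^2}+\frac{8\chi^2\kappa_i^2\delta_i^2}{\theta_i}.\tag{15}$$

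*Step 3: Choice of weights.* Put
$$b_1=1,\quad b_j=24\kappa_j^2b_{j-1},\quad\alpha_j=b_jr_j^2/\theta_j,\quad c_j=b_jR_j^2/\theta_j^2,\quad\Lambda^k=\sum_j\alpha_jV_j^k.$$
The Schwarz inequality gives
$$e_i^2\le\sum_{j>i}2^{j-i}R_j^2d_j^2,\qquad\delta_j^2\le\sum_{i<j}2^{j-i}s_i^2.$$
Multiply (15) by $\alpha_i$, sum over $i$, and collect the last four terms. The coefficient of $d_j^2$ is negative for $j=1$. For $j>1$, it is at most
$$-\frac{b_jr_j^2}8+\frac54R_j^2\sum_{i<j}2^{j-i}b_i\le\Big(-3+\frac54\cdot\frac{24}{11}\Big)R_j^2b_{j-1}<0.$$
Next, $\kappa_{j+1}R_{j+1}\le R_j$ and (9) give
$$c_{j+1}/c_j\le24(\theta_j/\theta_{j+1})^2\le1/(682\chi^2\kappa_j^4).$$
For $i<N$, the coefficient of $s_i^2$ is therefore at most
$$-\frac{c_i}{32\kappa_i^4}+8\chi^2\sum_{j>i}2^{j-i}c_j\le\Big(-\frac1{32}+\frac8{340}\Big)\frac{c_i}{\kappa_i^4}<0.$$
The term $s_N^2$ does not occur. Thus $\Lambda^{k+1}\le(1-\theta_1/(2\chi))\Lambda^k$ for $k\ge1$.

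Finally, (10) and (14) remain valid for $k=0$. At that stage, (6) bounds all $d_i$ and $e_i$ by multiples of $\|u^0-u^*\|$. Hence (10) bounds $D(w,x^+)+\epsilon G(x^+)+s^2/4$ by a multiple of $\|u^0-u^*\|^2$, and (14) does the same for $\Lambda^1$. The theorem follows from $V_i^k\ge d_i(u^k)^2/4$ and (6). □

**3.3. Necessity of the Steplength Conditions.** In view of (4), the next theorem shows that the ratios in (9) have the right order.

**Theorem 3.2.** Let $r_i\le L/2$ and $K_i=\|\cdot\|^2/2$ for all $i$. Suppose that Algorithm 3.1, with given positive steplengths, converges to the solution from every initial point for every linear problem on Euclidean spaces satisfying (A2)–(A3), with $U^f=U$ and $\varphi_i=0$. Then
$$\epsilon_N<2r_N/L^2,\qquad\epsilon_ir_i<50\,\epsilon_{i+1}r_{i+1}/\bar\kappa_i^2\quad(i<N).\tag{16}$$
Consequently, on the problem $\Psi_i(u)=r_iu_i$, each stage multiplies the error in $u_1$ by a factor greater than $1-2\cdot50^{N-1}Q^{-2}$.

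**Proof.** Scale so that $L=1$, and put $\tau_j=\epsilon_jr_j$. We identify $\mathbf C$ with $\mathbf R^2$ and write $\iota=\sqrt{-1}$. In each example, the components not mentioned have $\Psi_j=r_ju_j$.

The example $\Psi_j=(r_j+\iota\sqrt{1-r_j^2})u_j$ forces $\epsilon_j<2r_j$. In particular, $\tau_j<1/2$. Next, take real variables with
$$\Psi_j=-u_j+u_{j+1},\qquad\Psi_{j+1}=r_{j+1}u_{j+1}-u_j.$$
Here $\Omega_j=(1/r_{j+1}-1)u_j$, so (A3) holds. The iteration matrix of these two variables has trace $2+\epsilon_j-\tau_{j+1}$, which must be less than $2$. Hence $\tau_1<\dots<\tau_N$.

Now fix $i<N$. Define words by $W_N=(N)$ and $W_j=(W_{j+1},j,W_{j+1})$, and write $(i,W_{i+1})=(l_0,\dots,l_m)$. Place a complex variable $x_p$ in the component $U_{l_p}$. The corresponding entries of $\Psi$ are
$$r_ix_0+\iota tx_m\quad(p=0),\qquad r_{l_p}x_p-x_{p-1}\quad(1\le p\le m),$$
where $t\in[-1,1]$. Every block of this matrix has norm at most $1$, so (A2) holds.

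Any two equal letters of the word are separated by a smaller one. Thus, for $j>i$, the operator $\Omega_j$ equals $r_ju_j$ plus a function of $u_{<j}$. The letter $j$ occurs $2^{j-i-1}$ times, so $\Omega_i=(r_i+\iota tQ_{i+1})x_0$. This proves (A3).

Put $f_p(z)=1+(z-1)/\tau_{l_p}$. For $t\ne0$, the number $z$ is an eigenvalue of the iteration whenever
$$\prod_{p=0}^mf_p(z)=-\iota t\bar\kappa_i.\tag{17}$$
Let $z=\exp(\iota\omega)$. As $\omega$ goes from $0$ to $\pi$, each argument $\phi_p=\arg f_p(z)$ goes continuously from $0$ to $\pi$. Choose $\omega$ so that $\sum_p\phi_p=\pi/2$. Then $0<\phi_p<\pi/2$ and $0<\operatorname{Re}f_p\le1$.

Since $\tau_i$ is the smallest of the $\tau_{l_p}$, the angle $\phi_0$ is the largest. Hence $\phi_p\le\pi/4$ for $p\ge1$, and for these indices
$$|f_p|\le1/\cos\phi_p\le\exp\phi_p.$$
For the index $p$ with $l_p=i+1$, we have
$$\sin^2\omega/(\tau_i\tau_{i+1})\le\tan\phi_0\tan\phi_p\le1.$$
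It follows that $|f_0|^2\le1+\sin^2\omega/\tau_i^2\le2\tau_{i+1}/\tau_i$.

The product in (17) is thus nonzero and purely imaginary, with squared modulus at most $2\exp(\pi)\tau_{i+1}/\tau_i<50\tau_{i+1}/\tau_i$. If (16) failed at the index $i$, some $t\in[-1,1]$ would satisfy (17). The iteration would then have an eigenvalue of modulus $1$, a contradiction.

The last assertion follows by multiplying the inequalities (16). □

## 4. An Algorithm of Optimal Order

In this section, the $U_i$ are Hilbert spaces. We apply the extragradient method of Korpelevich (Ref. 11) at each level. The reduced operator $\Omega_i$ is available only through the lower levels, and making its bias negligible costs a logarithmic factor per level.

We remove the bias instead, by the random truncation of McLeish (Ref. 12) and Rhee and Glynn (Ref. 13). Carmon, Jambulapati, Jin, and Sidford (Ref. 14) used this device to remove a logarithm from proximal methods for convex minimization. The resulting variance is absorbed by the squared displacements, as in the variance-reduced extragradient method of Alacaoglu and Malitsky (Ref. 15). The error measures $\Delta_i$ allow the construction to be repeated through all the levels.

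**4.1. Algorithm.** We define random procedures $H_i:U^f\to U^f$ which leave $u_{<i}$ unchanged. The procedure $H_{N+1}$ is the identity, and every call uses fresh randomness.

At level $i$, write $H=H_{i+1}$ and $\eta=1/(4R_i)$. Let $u[z]$ denote $u$ with its $i$th component replaced by $z$, and put
$$\Pi(x)=\arg\min_{y\in U_i^f}\ \|y-x\|^2/2+\eta\varphi_i(y).$$

**Algorithm 4.1** (Procedure $H_i$, with input $u$). Repeat (i)–(iii) $\lceil17\kappa_i\rceil$ times.

(i) Set $y=u_i$, $F=\Psi_i(u)$, and $z=\Pi(y-\eta F)$.

(ii) Draw $J$ with $\mathbf P(J=m)=2^{-m}$, $m\ge1$. Compute $v^0=H^2(u[z])$ and $v^m=H(v^{m-1})$ for $1\le m\le J$. Set
$$\hat F=\Psi_i(v^0)+2^J\big(\Psi_i(v^J)-\Psi_i(v^{J-1})\big).$$

(iii) Set $y^+=\Pi(y-\eta\hat F)$, and replace $u$ by $u^+=H^2(u[y^+])$.

Then apply $H$ another $\lceil\log_2\kappa_i\rceil$ times, and return the result.

**4.2. Convergence Theorem.**

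**Theorem 4.1.** Assume (A1)–(A3) in Hilbert spaces. Let $u^0\in U^f$ and $u^{k+1}=H_1(u^k)$. Then
$$\big(\mathbf E\|u^k-u^*\|^2\big)^{1/2}\le(R_0/L)\,2^{-k}\|u^0-u^*\|.$$
One call of $H_1$ uses, in expectation, at most $109^N\prod_i\kappa_i=O_N(Q)$ evaluations of components of $\Psi$. The same bound holds for the number of auxiliary problems $\Pi$.

**Proof.** By (6), the error bound follows from
$$\mathbf E\,\Delta_i(H_i(u))^2\le\Delta_i(u)^2/4,\qquad\forall u\in U^f.\tag{18}$$
This is trivial for $i=N+1$. Assume it for $i+1$. Write $R=R_i$, $\kappa=\kappa_i$, $\Omega=\Omega_i(u_{<i},\cdot)$, and $w=w_i(u_{<i})$. Consider one pass through (i)–(iii), conditionally on its initial point $u$, and put
$$e=\Delta_{i+1}(u),\qquad a=\|z-y\|,\qquad b=\|y^+-z\|.$$

*Step 1: The estimator.* Continue the sequence $v^m$ indefinitely, independently of $J$, and condition on $v^0$. By (5) and the induction hypothesis, $\Psi_i(v^m)-\Omega(z)$ has root mean square at most $2^{-m}R\Delta_{i+1}(v^0)$. Therefore, $\Psi_i(v^m)-\Psi_i(v^{m-1})$ has root mean square at most $3\cdot2^{-m}R\Delta_{i+1}(v^0)$.

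The mean of the correction term in $\hat F$ is thus an absolutely convergent telescoping series, with sum $\Omega(z)-\Psi_i(v^0)$. Its second moment is at most
$$\sum_{m\ge1}2^m\cdot9\cdot4^{-m}R^2\Delta_{i+1}(v^0)^2=9R^2\Delta_{i+1}(v^0)^2.$$
By (7) and the induction hypothesis, $\mathbf E\Delta_{i+1}(v^0)^2\le(e+a)^2/16$. By (5), $\|F-\Omega(z)\|\le R(e+a)$. Hence
$$\mathbf E\hat F=\Omega(z),\qquad\mathbf E\|F-\hat F\|^2\le\tfrac{25}{16}R^2(e+a)^2.\tag{19}$$

*Step 2: One pass.* Test the optimality condition of $y^+$ at $w$, that of $z$ at $y^+$, and $\eta$ times (2) at $z$. In the sum, the values of $\varphi_i$ cancel, and we obtain
$$\|y^+-w\|^2\le\|y-w\|^2-a^2-b^2-2\eta\langle\hat F-\Omega(w),z-w\rangle+2\eta\langle F-\hat F,y^+-z\rangle.$$
The last term is at most $b^2/2+2\eta^2\|F-\hat F\|^2$. Since $z$ is not random, (19) and (A3) give
$$\mathbf E\|y^+-w\|^2\le\|y-w\|^2-a^2-\tfrac12\mathbf Eb^2-\frac{\|z-w\|^2}{2\kappa}+\tfrac{25}{128}(e+a)^2.$$
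We retain only the weaker inequality
$$\mathbf E\|y^+-w\|^2\le\|y-w\|^2-\tfrac12a^2-\tfrac12\mathbf Eb^2-\frac{\|z-w\|^2}{4\kappa}+\tfrac12e^2.\tag{20}$$
By (7) and the induction hypothesis,
$$\mathbf E\Delta_{i+1}(u^+)^2\le\tfrac1{16}\mathbf E(e+a+b)^2\le\tfrac14(e^2+a^2+\mathbf Eb^2).$$
Add this to (20), and use $a^2+\|z-w\|^2\ge\|y-w\|^2/2$. The function $\Phi=d_i^2+\Delta_{i+1}^2$ then satisfies
$$\mathbf E\Phi(u^+)\le(1-1/(8\kappa))\Phi(u).$$

*Step 3: The whole procedure.* At the input, $\Phi(u)\le2\kappa^2\Delta_i(u)^2$. Since $\exp(-17/8)<1/8$, the point $\tilde u$ obtained after all the passes satisfies $\mathbf E\Phi(\tilde u)\le\kappa^2\Delta_i(u)^2/4$. The final calls of $H$ leave $d_i$ unchanged and divide the mean of $\Delta_{i+1}^2$ by at least $\kappa^2$. As $\Delta_i^2\le d_i^2/\kappa^2+\Delta_{i+1}^2$, inequality (18) follows.

Let $n_i$ be the expected number of evaluations in $H_i$, which does not depend on the input. A pass uses four evaluations, two auxiliary problems, and on average $4+\mathbf EJ=6$ calls of $H$. Thus $n_{N+1}=0$ and
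$$n_i\le18\kappa_i(4+6n_{i+1})+\kappa_in_{i+1}.$$
It follows that $n_i+1\le109\kappa_i(n_{i+1}+1)$, which proves the cost bound. □

**Remark 4.1.** There is also a deterministic version. Replace (ii) by $\hat F=\Psi_i(H^\nu(u[z]))$, where $\nu$ is the least integer with $4^\nu\ge16\kappa_i$. Then
$$\|\hat F-\Omega(z)\|\le R(e+a)/(4\sqrt\kappa),$$
so the second relation in (19) still holds. In Step 2, the bias contributes at most
$$\frac{(e+a)\|z-w\|}{8\sqrt\kappa}\le\frac{\|z-w\|^2}{4\kappa}+\frac{(e+a)^2}{64}.$$
Since $25/128+1/64<1/4$, inequality (20) remains true, and so does the error bound of Theorem 4.1. The cost of $H_1$ becomes $O_N(Q\log^{N-1}(2Q))$.

## 5. A Lower Bound for All Algorithms

**5.1. Model and Statement.** A *method* knows the spaces, the feasible sets, the functions $\varphi_i$, the constants $L,r_i$, and the point $u^0$. It evaluates the whole operator $\Psi$ at $k$ feasible points and returns a point $\hat u$. Each query, and the output, may be any measurable function of the earlier answers and of a random seed.

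**Theorem 5.1.** Let $r_i\le L/12$ for all $i$, and let $k\ge0$. There exist Euclidean spaces $U_i$ with the following property, for $U^f=U$, $\varphi_i=0$, and $u^0=0$. For every method using $k$ evaluations, there is an affine operator satisfying (A2)–(A3) for which, with probability at least $3/4$,
$$\|\hat u-u^*\|>3^{-N-1}\exp\big(-6^{2^N-1}k/Q\big)\,\|u^0-u^*\|.\tag{21}$$

The proof builds a nested system which inverts $(1+\sigma)I-S$, where $S$ is orthogonal and $\sigma$ is of order $1/Q$. Each new level combines two copies of the preceding system so that their shifts nearly cancel.

It then remains to show that $k$ evaluations reveal only the first $k$ powers of $S$. This last step follows a familiar pattern: see Nemirovsky (Ref. 16) for linear equations, and Refs. 17 and 18 for the use of rotation invariance against randomized methods. We prove the version that we need.

**5.2. Construction of the Operator.** Scale so that $L=3$, and hence $r_i\le1/4$. Let $S$ be an orthogonal $n\times n$ matrix, and put $A=I-S$. Define
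$$\sigma_N=r_N,\qquad\sigma_i=2r_i\sigma_{i+1}^2.$$
Then $\sigma_i\le1/4$, and comparison with the recursion for $Q_i$ gives
$$\sigma_1\le6^{2^N-1}/Q.\tag{22}$$
In the next lemma, each variable and each equation takes its values in $\mathbf R^n$.

**Lemma 5.1.** For every $i$ and every $\sigma\in[\sigma_i,2\sigma_i]$, there is a linear operator $M_i(\sigma)$ on components $j=i,\dots,N$, where component $j$ consists of $2^{j-i}$ variables, with the following properties.

(i) It satisfies (A2) with $L=3$, and (A3) with moduli $r_i,\dots,r_N$.

(ii) Component $N$ contains an *input* equation and an *output* variable $y$. If the right-hand side is $f$ in the input equation and zero elsewhere, then the solution $u$ satisfies
$$y=(A+\sigma I)^{-1}f,\qquad\|u\|\le3^{N-i+1}\|y\|.$$

(iii) The matrix $S$ enters only through its application to each variable of component $N$.

**Proof.** Take $M_N(\sigma)=A+\sigma I$, which is strongly monotone with modulus $r_N$. For $i<N$, put
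$$a=\sigma_{i+1},\qquad b=2a-\sigma.$$
Since $\sigma\le4r_ia^2\le a$, we have $a\le b\le2a$. Form the direct sum of $M_{i+1}(a)$ and $M_{i+1}(b)$, with outputs $y_a$ and $y_b$. Add a new variable $x=u_i$, and subtract $x$ from the left-hand sides of both input equations. Let the $i$th component of the operator be $2y_b-y_a$. The new input is that of the first copy, and the new output is $y_b$. Property (iii) is clear.

For (ii), the system gives
$$(A+aI)y_a=f+x,\qquad(A+bI)y_b=x,\qquad y_a=2y_b.$$
Hence $(A+\sigma I)y_b=f$ and $\|x\|\le3\|y_b\|$. It follows that $\|u\|\le B_i\|y_b\|$, where $B_N=1$ and $B_i=3B_{i+1}+3$. Thus $B_i=(5\cdot3^{N-i}-3)/2\le3^{N-i+1}$.

For (A2), the only nonzero blocks are those with indices $(N,N)$, $(N,j)$, and $(j,N)$. The first is block diagonal, of norm at most $2+2r_N$. Distinct variables of a component $j<N$ are attached to disjoint copies of the lower systems. The other blocks therefore have norms $\sqrt2$ and $\sqrt5$.

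For (A3), observe that freezing $x$ separates the two copies and changes only their right-hand sides. The moduli of the levels $j>i$ are thus inherited. The reduced operator at level $i$ is $h(A)$, where
$$h(\lambda)=\frac2{\lambda+b}-\frac1{\lambda+a}=\frac{\lambda+\sigma}{(\lambda+a)(\lambda+b)}.$$
Since $A$ is normal, it suffices to show that $\operatorname{Re}h(\lambda)\ge r_i$ when $|1-\lambda|=1$. Put $t=|\lambda|^2=2\operatorname{Re}\lambda$. Using $\operatorname{Re}\lambda^2\ge-t$ and $\sigma\le a\le b\le2a\le1/2$, we find
$$\operatorname{Re}\big[(\lambda+\sigma)(\bar\lambda+a)(\bar\lambda+b)\big]\ge t^2/2+(a+b-\sigma)t+\sigma ab\ge t^2/2+at+\sigma ab,$$
$$|\lambda+a|^2|\lambda+b|^2=\big((1+a)t+a^2\big)\big((1+b)t+b^2\big)\le2t^2+7a^2t+a^2b^2.$$
Comparing coefficients, and using $\sigma\ge2r_ia^2\ge r_iab$, we conclude that
$$\operatorname{Re}h(\lambda)\ge\min\{1/4,\ 1/(7a),\ \sigma/(ab)\}\ge r_i.\qquad\square$$

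**5.3. Information Available to a Method.** Let $S$ be uniformly distributed on the orthogonal group, and fix a unit vector $f\in\mathbf R^n$. Consider a procedure which, in each of $k$ rounds, submits $m$ vectors and receives their images under $S$.

We keep $k$ and $m$ fixed, choose an arbitrary such procedure for each $n$, and write $o(1)$ for a quantity tending to zero in probability as $n\to\infty$. Since the sequence of procedures is arbitrary, the conclusions are uniform over procedures.

**Lemma 5.2.** For fixed $j\ne l$, one has $\langle S^jf,S^lf\rangle=o(1)$. If $v$ is computed after $k$ rounds and $\|v\|\le1$, then $\langle v,S^jf\rangle=o(1)$ for every fixed $j>k$.

**Proof.** Let $\mathcal F_t$ be the information after $t$ rounds, including the seed. Let $X_t$ be the span of the vectors submitted in these rounds, and put $Z_t=\mathbf Rf+X_t+SX_t$. These spaces have bounded dimension.

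Each round is determined by the preceding information. By induction, given $\mathcal F_t$, the matrix $S$ is therefore uniform among the orthogonal matrices having the observed restriction to $X_t$. This has two consequences for $\mathcal F_t$-measurable vectors $v,v'$ of norm at most $1$.

(a) If $v\perp X_t$, then $\langle Sv,v'\rangle=o(1)$. Indeed, $Sv$ is conditionally uniform on a sphere in $(SX_t)^\perp$, so the second moment is at most $1/(n-\dim X_t)$.

(b) If $v\perp Z_t$, then $\langle v,S^jf\rangle=o(1)$ for all $j\ge0$. Indeed, the conditional law of $S$ is invariant under conjugation by orthogonal maps fixing $Z_t$ pointwise. The projection of $S^jf$ on $Z_t^\perp$ thus has a rotation-invariant law, and the second moment is at most $1/(n-\dim Z_t)$.

We first prove that $\langle S^jf,f\rangle=o(1)$ for $j\ge1$, by induction on $j$. Use the particular procedure which submits $f,Sf,\dots$, one vector per round. By the induction hypothesis, $f,\dots,S^{j-1}f$ are asymptotically orthonormal. Hence $S^{j-1}f$ differs by $o(1)$ from its projection on $X_{j-1}^\perp$, and (a) applies. Since $S$ is orthogonal, the first assertion follows.

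Return to an arbitrary procedure. We show by induction on $t$ that the projection of $S^jf$ on $Z_t$ is $o(1)$ for every $j>t$. By (b), this implies
$$\langle v,S^jf\rangle=o(1)\qquad\text{for }j>t\text{ and bounded }\mathcal F_t\text{-measurable }v.\tag{23}$$
The case $t=0$ has just been proved. For the induction step, write
$$Z_{t+1}=Y+SY',\qquad Y=Z_t+X_{t+1},\qquad Y'=X_{t+1}\cap X_t^\perp.$$
Both $Y$ and $Y'$ are $\mathcal F_t$-measurable and have bounded dimension. Let $j>t+1$. By (23), the projections of $S^jf$ on $Y$ and of $S^{j-1}f$ on $Y'$ are $o(1)$. The latter has the same norm as the projection of $S^jf$ on $SY'$.

By (a), orthonormal bases of $Y$ and $SY'$ together have Gram matrix $I+o(1)$. The projection of $S^jf$ on their sum is therefore $o(1)$. This completes the induction, and (23) with $t=k$ is the second assertion. □

**Proof of Theorem 5.1.** Put $\sigma=\sigma_1$ and $q=1/(1+\sigma)$. Let $\Psi(u)$ be $M_1(\sigma)u$, with $f$ subtracted in the input equation. By Lemma 5.1(iii), an evaluation of $\Psi$ can be simulated by one round with $m=2^{N-1}$. The output variable of $u^*$ is
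$$y^*=\sum_{j\ge0}q^{j+1}S^jf,\qquad1/3\le\|y^*\|\le1/\sigma.$$
Let $\hat y$ be the output variable of $\hat u$, projected on the ball of radius $1/\sigma$ centered at the origin. Then $\|\hat u-u^*\|\ge\|\hat y-y^*\|$. Consider the tail
$$\xi=\sum_{j>k}q^{j+1}S^jf=q^{k+1}S^{k+1}y^*.$$
This series converges uniformly in $n$ and $S$. Lemma 5.2 therefore gives $\langle\hat y,\xi\rangle=o(1)$ and $\langle y^*-\xi,\xi\rangle=o(1)$. Since $\|\xi\|=q^{k+1}\|y^*\|$ is bounded away from zero,
$$\|\hat y-y^*\|\ge\langle y^*-\hat y,\xi\rangle/\|\xi\|=q^{k+1}\|y^*\|+o(1).$$
Now $q^{k+1}\ge(4/5)\exp(-k\sigma)$ and $\|y^*\|\ge3^{-N}\|u^*\|$. By (22), for $n$ large enough, (21) holds with probability at least $3/4$ over $S$ and the seed, whatever the method. By averaging, for each method it holds with that probability for some fixed $S$. □

**5.4. Optimal Complexity.** Let $\mathcal C(\zeta)$ be the least $k$ with the following property. For all Hilbert spaces, all data satisfying (A1), and all $u^0\in U^f$, some method using at most $k$ evaluations achieves
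$$\mathbf P\big(\|\hat u-u^*\|\le\zeta\|u^0-u^*\|\big)\ge1/2$$
for every operator satisfying (A2)–(A3).

**Corollary 5.1.** Let $N\ge2$, $r_i\le L/12$ for all $i$, and $0<\zeta\le1/Q$. There is a constant $C_N$, depending only on $N$, such that
$$\tfrac12\,6^{1-2^N}\,Q\log(1/\zeta)\le\mathcal C(\zeta)\le C_N\,Q\log(1/\zeta).$$

**Proof.** We have $1/\zeta\ge Q\ge12^{2^N-1}\ge9^{N+1}$. Thus $\log(3^{-N-1}/\zeta)\ge\frac12\log(1/\zeta)$, and Theorem 5.1 gives the lower bound.

For the upper bound, call $H_1$ successively $\lceil\log_2(2R_0/(L\zeta))\rceil$ times. By (4), this number is $O_N(\log(1/\zeta))$. By Theorem 4.1 and the Markov inequality, the required accuracy is missed with probability at most $1/4$. The number of evaluations exceeds four times its mean with probability at most $1/4$. Stopping at that number gives the required method. □

## 6. Final Comments and Conclusions

For equal moduli and large $\kappa=L/r_i$, the asymptotic worst-case work needed to gain one digit has the following orders.

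| Number of subspaces | $2$ | $3$ | $N$ |
|---|---|---|---|
| Euclidean Algorithm 3.1, best constant steplengths for the class | $\kappa^6$ | $\kappa^{14}$ | $\kappa^{2^{N+1}-2}$ |
| Best randomized method (attained by Algorithm 4.1) | $\kappa^3$ | $\kappa^7$ | $\kappa^{2^N-1}$ |

Strong nested monotony thus ensures linear convergence for any number of subspaces. However, each added level squares the complexity and multiplies it by its own ratio $L/r_i$. The recursion (3) might look like a crude estimate, but Lemma 5.1 shows that linear systems attain its order. Since the innermost ratio $L/r_N$ has the exponent $2^{N-1}$ in $Q$, the bounds also give a criterion for choosing among several admissible orderings of the subspaces.

These are worst-case statements, in terms of a single Lipschitz constant and without a bound on the dimension. Weakly coupled or low-dimensional problems may be much easier, and we have not optimized the factors depending on $N$. For deterministic methods, Theorem 5.1 and Remark 4.1 leave a gap of order $\log^{N-1}Q$. We do not know whether randomization is needed to attain the order $Q$ exactly.
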